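\documentclass{amsart}
\usepackage[text={450pt,700pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\GG}{\mathcal G}
\newcommand{\Ent}{\mathcal S}
\newcommand{\Err}{\mathcal E}
\newcommand{\rate}{\mathfrak r}
\newcommand{\epl}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hm}{\mathrm{hom}}
\newcommand{\jk}{\langle k\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

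\title[Learning and certifying effective diffusions]{Learning and certifying effective diffusions\\ from one trajectory near equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a time-homogeneous Markov process of which a torus-valued function is observed on $[0,T]$, and ask whether these data can tell how well a fitted stochastic differential equation predicts. The error of a model is the squared distance between its forecast and the exact forecast given the unobserved microscopic state. It is measured in a negative Sobolev norm, at an exponentially distributed horizon, and averaged along the trajectory. We prove that a quadratic loss, obtained by applying an exponential filter twice, is equivalent to this error, uniformly over bounded sets of smooth uniformly elliptic models. The remainder has expected size $T^{-1/2}+\Ent_T/T$, where the entropy production $\Ent_T$ of the microscopic process vanishes in equilibrium. No mixing or scale separation is assumed, and no statistic can improve either term. An online gradient descent on the loss finds a model whose error is within a constant factor of the best one in the chosen basis, up to the same remainder. For nonseparable multiscale Langevin dynamics on the torus, in any dimension, this gives convergence rates for the homogenized drift and diffusion coefficients.
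\end{abstract}

\subjclass{60H10, 60J25, 60J60, 62M05, 62M20}
\keywords{A posteriori error estimates, entropy production, filtered data, homogenization, stochastic gradient descent in continuous time.}

\maketitle

\section{Introduction}

Systems with many scales are often replaced by a stochastic differential equation (SDE) for a few slow variables, with coefficients fitted to a trajectory of the full system. This procedure, known as data-driven homogenization, serves to make predictions without simulating the fast scales. Classical estimators are biased in this situation \cite{PaS07}, and filtering the data removes the bias \cite{AGP23,GaZ23}. Hirsch and Zanoni \cite{HiZ24} combine filtered data with the stochastic gradient descent in continuous time (SGDCT) of \cite{SiS17}, and obtain an online semiparametric method for nonseparable potentials. They prove asymptotic unbiasedness for one parameter and a separable potential on the one-dimensional torus, under a positivity condition. Limit theorems in which the time horizon and the scale parameter vary together are given in \cite{BoK25}.

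These results assume that the data come from a specified multiscale model, for which an effective equation is known to exist. Likewise, a priori bounds for coarse-grained dynamics \cite{LeL10} involve constants of the microscopic system. Someone who only has a trajectory faces a more basic question. \emph{Does any SDE describe these data, and how wrong are the predictions of the one that was learned?} Checks such as the Chapman--Kolmogorov test \cite{PWS11} are designed to reject a model, and do not come with a bound on its forecast error.

There are three obstacles to an answer. First, a squared residual mixes the error of the model with the noise. Separating them ordinarily requires two independent continuations from the same state \cite{Bai95}, and the verified Koopman methods of \cite{CLR23} use such batched data. Second, the state is only partially observed, and systems with the same observations can have different residuals \cite[Section 11.6]{SuB18}. Third, the usual error bounds for time averages depend on a mixing time, which is unknown and, for metastable systems, may far exceed the length of the trajectory.

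In this work we show that near equilibrium all three obstacles are overcome by applying the filter of \cite{HiZ24} twice. This produces a loss $\widehat J_T$ that is quadratic in the drift and diffusion coefficients and is computed online. Our contribution is threefold.
\begin{enumerate}
\item For any torus-valued observable of a time-homogeneous Markov process, $\widehat J_T$ is equivalent to the squared error of the model against a forecaster who knows the microscopic state and the exact dynamics (Theorem~\ref{thm:main}). The error is tested on smooth functions and averaged over the visited states, and the models are smooth and uniformly elliptic. The remainder is of order $T^{-1/2}+\Ent_T/T$, where $\Ent_T$ is the entropy production, and the constants do not depend on the microscopic system. This remainder is optimal among all statistics (Theorem~\ref{thm:lower}). With a loss in the exponent, finitely many test functions suffice, four in dimension one (Theorem~\ref{thm:finite}).
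\item The filtered update of \cite{HiZ24} is in general not a gradient. Ours is, and it satisfies oracle inequalities without any ergodicity or positivity condition (Theorem~\ref{thm:online}).
\item For nonseparable potentials on the torus in any dimension, we bound the error of our estimator in terms of the final time, the scale parameter and the truncation of the basis (Theorem~\ref{thm:multi}). The corresponding questions are left open in \cite{HiZ24} for the estimator used there. We also treat underdamped Langevin dynamics in equilibrium (Proposition~\ref{prop:kinetic}).
\end{enumerate}
We are not aware of an earlier a posteriori bound of this kind from a single partially observed trajectory.

Several ingredients are classical. For a stationary reversible process, past and future are conditionally independent copies given the present. This is the source of reflection positivity \cite{JoT17}. Reversibility is used to study Markovian functions of Markov chains in \cite{BuR58}, and to interpret temporal difference learning as a gradient descent in \cite{Oll18}. Our forward and backward martingales follow the idea of Lyons and Zheng \cite{LyZ88}, and the passage from resolvents to forecasts is the perturbed test function argument of Kurtz \cite{Kur75}. Relative entropy is used to bound observables out of equilibrium in \cite{DeS20}, and the reduction to finitely many test functions is inspired by Korovkin's theorem \cite{Kor60}.

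\vspace{2ex}
\textit{Outline.} Section~\ref{sec:setting} defines the data, the models and the forecast error. Section~\ref{sec:method} establishes the limits of any validation method and constructs the loss. The main theorems are proved in Section~\ref{sec:analysis} and applied to Langevin dynamics in Section~\ref{sec:applications}. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem setting}\label{sec:setting}

Let $Y$ be a Markov process on a space $E$, with semigroup $P_t$ and with law $\PP_\nu$ when started from $\nu$. We observe only
\[
X_t=\pi(Y_t)\in\T^d=(\R/2\pi\mathbb Z)^d,\qquad 0\le t\le T,
\]
and we regard functions on $\T^d$ as functions on $E$ by composing them with the map $\pi$. For instance, $Y=X$ may be a multiscale diffusion, or $Y$ may be the configuration of a molecule and $X$ a few dihedral angles. The effective models are the SDEs
\begin{equation}\label{eq:model}
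\d\bar X_t=-b(\bar X_t)\dd t+\sqrt{2\Sigma(\bar X_t)}\dd W_t,\qquad \theta=(b,\Sigma),
\end{equation}
with generator $\LL_\theta=-b\cdot\nabla+\Sigma:\nabla^2$ and semigroup $Q^\theta_\tau$.

\begin{assumption}\label{as:main}
The following conditions hold throughout.
\begin{enumerate}
\item $E$ is Polish, $\pi$ is Borel, and $Y$ is a conservative time-homogeneous Markov process with c\`adl\`ag paths and arbitrary initial law $\mu_0$. The final time satisfies $T\ge1$.
\item For an integer $s\ge d+5$ and a number $M\ge1$, the class $\Theta$ consists of all smooth pairs $\theta=(b,\Sigma)$ such that every entry has $C^s$ norm at most $M$ and $\Sigma=\Sigma^\top\ge M^{-1}I$.
\end{enumerate}
\end{assumption}

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $s$ and $M$.

The functions $e_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$, $k\in\mathbb Z^d$, form an orthonormal basis for the normalized Lebesgue measure. With $\jk=(1+|k|^2)^{1/2}$, the $H^{-q}$ norm of a distribution $\mathsf m$ is given by
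\[
\|\mathsf m\|_{-q}^2=\sum_k\jk^{-2q}\mathsf m(e_k)^2=\sup_{\|f\|_{H^q}\le1}\mathsf m(f)^2.
\]
Let $\mathsf m^\theta_\tau(y)$ be the signed measure $f\mapsto P_\tau f(y)-Q^\theta_\tau f(\pi(y))$ on $\T^d$. Thus $\mathsf m^\theta_\tau(Y_t)$ is the exact law of $X_{t+\tau}$ given the whole microscopic past, minus the law predicted by \eqref{eq:model} from $X_t$. The \emph{forecast errors}, at an exponential horizon and at a fixed horizon $\tau$, are
\[
\Err_T(\theta)=\frac1T\int_0^T\Big\|\int_0^\infty e^{-\tau}\mathsf m^\theta_\tau(Y_t)\dd\tau\Big\|_{-(s-2)}^2\dd t,
\qquad
\Err_T(\theta,\tau)=\frac1T\int_0^T\|\mathsf m^\theta_\tau(Y_t)\|_{-(s+2)}^2\dd t.
\]
They account for wrong coefficients, unresolved scales and hidden variables alike. Both involve the unknown semigroup and the unobserved states.

Finally, let $Y^\leftarrow_t=Y_{(T-t)-}$, $0\le t<T$, be the reversed path. The \emph{entropy production} (see, e.g., \cite{MaN03}) is
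\[
\Ent_T=\inf_\nu\KL\big(\operatorname{Law}(Y^\leftarrow)\,\|\,\PP_\nu\big)\in[0,\infty],
\qquad\text{and we set}\qquad
\rate_T=\frac1{\sqrt T}+\frac{\Ent_T}T.
\]
Here $\KL$ is the relative entropy of laws of paths on $[0,T)$.

\begin{remark}\label{rem:reversible}
If $P_t$ is reversible with respect to a probability measure $\mu$, then $\PP_\mu$ is invariant under reversal, and the choice $\nu=\mu$ gives $\Ent_T\le\KL(\mu_0\|\mu)$ for all $T$. In particular $\Ent_T=0$ in \emph{equilibrium}, by which we mean that $Y$ is stationary and reversible. This includes stationary overdamped Langevin dynamics in any dimension, whatever the scales and barriers of the potential.
\end{remark}

\section{Methodology}\label{sec:method}

\subsection{The defect of an effective model}

Let $R=\int_0^\infty e^{-t}P_t\dd t$ be the resolvent of the microscopic process. If \eqref{eq:model} were exact, $R$ would invert $1-\LL_\theta$. We therefore define the \emph{defect}
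\[
D_\theta f=R(1-\LL_\theta)f-f,
\]
which is a function on $E$. With $w_k=\jk^{-2s}$ we set
\begin{equation}\label{eq:J}
j_\theta(y)=\sum_{k\ne0}w_k\,(D_\theta e_k(y))^2,\qquad J_T(\theta)=\frac1T\int_0^Tj_\theta(Y_t)\dd t.
\end{equation}
Since $D_\theta1=0$ and $H^s\subset C^2$, the number $j_\theta(y)^{1/2}$ is the norm of the functional $f\mapsto D_\theta f(y)$ on $H^s$. Since $D_\theta$ is affine in $\theta$, both $j_\theta(y)$ and $J_T(\theta)$ are convex quadratic functions of $\theta$. We will see that $J_T$ is equivalent to $\Err_T$. It is thus a natural objective function, but it is not observable.

\subsection{Failure of validation with short or dissipative data}

We first determine what no method can achieve. The next result says that an upper confidence bound on the forecast error cannot be of smaller order than $\rate_T$, even when the model is exact.

\begin{theorem}\label{thm:lower}
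Let $S\ge0$ and $\theta_0=(0,I)$. Let $U$ be a measurable function of $(X_t)_{t\le T}$ such that $\PP(\Err_T(\theta_0)\le U)\ge9/10$ for every stationary system with $\Ent_T\le S$. If the data are generated by the model $\theta_0$ itself, with uniform initial law, then
\[
\PP\Big(U\ge c\min\Big\{1,\frac1{\sqrt T}+\frac ST\Big\}\Big)\ge\frac34.
\]
The same holds with $\Err_T(\theta_0,1)$ in place of $\Err_T(\theta_0)$.
\end{theorem}

\begin{proof}
We take $d=1$; for $d>1$ one appends independent stationary Brownian coordinates. For $0<a\le1/2$ and $\rho\in\{a,a/2\}$, let $Y=(X,\zeta)\in\T\times\R$ solve
\[
\d X_t=-a\zeta_t\dd t+\sqrt2\dd W_t,\qquad \d\zeta_t=-\zeta_t\dd t+\sqrt2\dd W'_t,\qquad \d\langle W,W'\rangle_t=\rho\dd t,
\]
started from the product $\mu$ of the uniform and standard Gaussian laws. The generator is
\[
\big(\partial_x^2+2\rho\,\partial_x\partial_\zeta+\partial_\zeta^2-\rho\zeta\partial_x-\zeta\partial_\zeta\big)-(a-\rho)\zeta\partial_x.
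\]
The bracket is symmetric in $L^2(\mu)$ and the last term is antisymmetric. Hence $Y$ is stationary, and reversal changes the sign of the last term. Girsanov's theorem gives
\begin{equation}\label{eq:example_entropy}
\Ent_T\le T(a-\rho)^2/(1-\rho^2).
\end{equation}

Given $Y_t=(x,z)$, the lifted increment $X_{t+\tau}-x$ is Gaussian with mean $-az(1-e^{-\tau})$ and variance $v(\tau)\le5\tau$. For $f=\sin(\cdot-x)$ we obtain
\[
\mathsf m^{\theta_0}_\tau(x,z)(f)=-e^{-v(\tau)/2}\sin\big(az(1-e^{-\tau})\big).
\]
If $10^{-2}\le|z|\le3$, this has a fixed sign in $\tau$ and modulus at least $ca\,e^{-5\tau/2}(1-e^{-\tau})$. This range of $z$ has Gaussian probability at least $0.98$. By Markov's inequality, with probability at least $0.96$ the process $\zeta$ spends at least half of $[0,T]$ in it, and then both forecast errors are at least $ca^2$. Consequently $\PP(U\ge ca^2)\ge0.86$ whenever $\Ent_T\le S$.

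It remains to compare the law of $X$ with its law under $\theta_0$. Let $\widehat\zeta_t$ be the conditional mean of $\zeta_t$ given $(X_r)_{r\le t}$, and let $q_t=\E\widehat\zeta_t^{\,2}$. The Kalman--Bucy equations with correlated noise \cite[Chapter 10]{LiS01} give
\[
\d X_t=-a\widehat\zeta_t\dd t+\sqrt2\dd\widehat W_t,\qquad
\dot q_t=-2q_t+2\big(\rho-\tfrac a2(1-q_t)\big)^2,\qquad q_0=0,
\]
where $\widehat W$ is a Brownian motion in the filtration of $X$ and $0\le q_t\le1$. The relative entropy of the law of $X$ with respect to the model is therefore $\frac{a^2}4\int_0^Tq_t\dd t$.

If $S\le\sqrt T$, take $\rho=a=T^{-1/4}/2$. Then $\Ent_T=0$ and $q_t\le a^2$, so the relative entropy is at most $1/64$. By Pinsker's inequality the total variation distance is less than $0.1$. If $S>\sqrt T$, take $\rho=a/2$ and $a^2=\min\{1,S/T\}/4$. Then $\Ent_T\le S$ by \eqref{eq:example_entropy} and $q\equiv0$, so the two laws coincide. In both cases $U\ge ca^2$ with probability at least $0.76$ under $\theta_0$.
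\end{proof}

In the second example the observed path is exactly a Brownian motion, although its increments are partly predictable from the hidden state. Some prior information, such as a bound on $\Ent_T$, is therefore indispensable.

\subsection{Coupling SGDCT with twice filtered data}

We take the filter width as the unit of time. For a bounded function $g$ on $\T^d$, the once and twice filtered data are
\[
Z_t[g]=\int_0^te^{-(t-r)}g(X_r)\dd r,\qquad Z^{(2)}_t[g]=\int_0^te^{-(t-r)}Z_r[g]\dd r.
\]
Unlike in \cite{HiZ24}, the filter acts on $g(X)$ rather than on $X$. Writing $g_k=(1-\LL_\theta)e_k$, we define the instantaneous loss
\begin{equation}\label{eq:loss}
\ell_t(\theta)=\sum_{k\ne0}w_k\Big(e_k(X_t)^2-e_k(X_t)Z_t[g_k]-g_k(X_t)Z_t[e_k]+g_k(X_t)Z^{(2)}_t[g_k]\Big)
\end{equation}
and its average $\widehat J_T(\theta)=T^{-1}\int_0^T\ell_t(\theta)\dd t$. To explain this choice, let $Z^+_t[g]=\int_t^Te^{-(r-t)}g(X_r)\dd r$ be the filtered future. Fubini's theorem gives
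\begin{equation}\label{eq:product}
\widehat J_T(\theta)=\frac1T\sum_{k\ne0}w_k\int_0^T\big(Z_t[g_k]-e_k(X_t)\big)\big(Z^+_t[g_k]-e_k(X_t)\big)\dd t.
\end{equation}
In equilibrium, and apart from end effects, the two factors are conditionally independent given $Y_t$, and each has conditional mean $D_\theta e_k(Y_t)$. The past thus supplies the missing second continuation from the same microscopic state.

For learning, take smooth pairs $u_1,\dots,u_N$ that are orthonormal in $H^s$, and let $\theta(A)=\sum_nA_nu_n$. We assume that the compact convex set $\mathcal A=\{A\in\R^N:\theta(A)\in\Theta\}$ is nonempty, denote its normal cone by $\mathcal N$, and write $A$ for $\theta(A)$ in arguments. Starting anywhere in $\mathcal A$, we consider the projected SGDCT and its version with averaged gradients,
\begin{equation}\label{eq:sgd}
\frac{\d\widetilde A_t}{\d t}\in-\eta\nabla\ell_t(\widetilde A_t)-\mathcal N(\widetilde A_t),
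\qquad
\frac{\d\widehat A_t}{\d t}\in-\nabla\widehat J_t(\widehat A_t)-\mathcal N(\widehat A_t).
\end{equation}
Neither needs to store the trajectory. Indeed, $\ell_t$ is a quadratic polynomial in $A$, whose coefficients are obtained by filtering $e_k(X)$ and $\LL_{u_n}e_k(X)$.

If $v(t,A)$ is bounded, measurable in $t$ and Lipschitz in $A$, then the inclusion $\dot A\in-v-\mathcal N(A)$ has a unique Lipschitz solution \cite[Chapter III]{Bre73}. For almost every $t$, the velocity is orthogonal to $\mathcal N(A_t)$, and so
\begin{equation}\label{eq:flow}
\frac12\frac{\d}{\d t}|A_t-A'|^2\le-v\cdot(A_t-A')\quad\text{for all }A'\in\mathcal A,\qquad |\dot A_t|^2=-v\cdot\dot A_t.
\end{equation}

\section{Convergence analysis}\label{sec:analysis}

Our main result states that the observable loss is equivalent to the unobservable forecast error.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:main}, there is a random variable $\Delta\ge0$ with $\E\Delta\le C\rate_T$ such that
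\[
C^{-1}\Err_T(\theta)-\Delta\le\widehat J_T(\theta)\le C\,\Err_T(\theta)+\Delta\qquad\text{for all }\theta\in\Theta.
\]
Moreover, for every $\tau>0$ there is $\Delta'\ge0$ with $\E\Delta'\le C(\rate_T+\sqrt{\tau/T})$ such that
\[
C^{-1}\Err_T(\theta,\tau)-\Delta'\le\widehat J_T(\theta)\qquad\text{for all }\theta\in\Theta.
\]
The constant $C$ depends only on $d$, $s$ and $M$.
\end{theorem}

\begin{remark}
Suppose that $\Ent_T\le S$ is known. By Markov's inequality, with probability at least $9/10$,
\[
\Err_T(\theta)\le C\big(\widehat J_T(\theta)_++T^{-1/2}+S/T\big)\qquad\text{for all }\theta\in\Theta.
\]
The bound thus applies to a model in $\Theta$ fitted to the same data by any method. For an exact model the right-hand side has mean at most $C(T^{-1/2}+S/T)$, which matches Theorem~\ref{thm:lower}. The same statistic controls each horizon $\tau\ll T$.
\end{remark}

The second result compares the online estimators with the best model in the basis.

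\begin{theorem}\label{thm:online}
Under Assumptions~\ref{as:main}, let $J_T^*=\min_{\mathcal A}J_T$. The following bounds hold with constants independent of $N$ and of the basis.
\begin{enumerate}
\item The estimator with averaged gradients satisfies
\[
\E\big(J_T(\widehat A_T)-J_T^*\big)\le C\sqrt{\frac{1+\Ent_T}T},\qquad
\E\Big(\Err_T(\widehat A_T)-C\min_{\mathcal A}\Err_T\Big)_+\le C\rate_T.
\]
\item For $\eta=T^{-2/3}$, the models produced in real time by the SGDCT satisfy
\[
\E\Big(\frac1T\int_0^Tj_{\widetilde A_t}(Y_t)\dd t-J_T^*\Big)_+\le C\sqrt{1+\Ent_T}\;T^{-1/3}.
\]
\end{enumerate}
\end{theorem}

The third result shows that a fixed finite set of test functions certifies all the others. A superscript $(m)$ means that the sums in \eqref{eq:J} and \eqref{eq:loss} are restricted to $|k|_\infty\le m$.

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{as:main}, let $m\ge2$ be an integer with $2m<s-d/2$. There is $\Delta\ge0$ with $\E\Delta\le C\rate_T$ such that
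\[
C^{-1}\Err_T(\theta)^{\frac{2m-1}{2m-2}}-\Delta\le\widehat J^{(m)}_T(\theta)\le C\,\Err_T(\theta)+\Delta\qquad\text{for all }\theta\in\Theta.
\]
\end{theorem}

The value $m=2$ is always allowed. For $d=1$ it uses only $\sin x$, $\cos x$, $\sin2x$ and $\cos2x$.

\subsection{Preliminary results}

The quantities $g_k$, $D_\theta$, $j_\theta$ and $\ell_t(\theta)$ make sense for any continuous pair $\theta$, elliptic or not. On sets bounded in the uniform norm we have
\begin{equation}\label{eq:basic}
\|g_k\|_\infty+\|D_\theta e_k\|_\infty\le C\jk^2,\qquad \sum_kw_k\jk^4\le C,
\end{equation}
and $g_k$ and $D_\theta e_k$ are Lipschitz in $\theta$, for the uniform norms, with constant $C\jk^2$. We begin by relating the defect to the forecasts.

\begin{lemma}\label{lem:forecast}
For all $\theta\in\Theta$ it holds $cJ_T(\theta)\le\Err_T(\theta)\le CJ_T(\theta)$. Moreover, for each $\tau>0$ there is a probability measure $\lambda_\tau$ on $[0,\tau]$ such that
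\[
\|\mathsf m^\theta_\tau(y)\|^2_{-(s+2)}\le C\int P_rj_\theta(y)\,\lambda_\tau(\d r)\qquad\text{for all }y\in E,\ \theta\in\Theta.
\]
\end{lemma}

\begin{proof}
We drop $\theta$ from the notation. By elliptic regularity and the maximum principle, $1-\LL$ is an isomorphism from $H^s$ onto $H^{s-2}$, with bounds uniform over $\Theta$. The first claim follows because
\[
\int_0^\infty e^{-\tau}(P_\tau g-Q_\tau g)\dd\tau=Rg-(1-\LL)^{-1}g=D(1-\LL)^{-1}g.
\]

For the second claim, let $f$ be smooth, $v_\tau=Q_\tau f$, and $|v|_q^2=\sum_{1\le|\alpha|\le q}\|\partial^\alpha v\|^2_{L^2}$. Differentiating the equation for $v_\tau$, integrating by parts and interpolating, we get
\[
\frac{\d}{\d\tau}|v_\tau|_s^2\le-c|v_\tau|_{s+1}^2+C|v_\tau|_s^2\le-|v_\tau|_s^2+C(\operatorname{osc}v_\tau)^2.
\]
The kernel of $Q_1$ is bounded below by a constant $c$ \cite{Aro68}, so $\operatorname{osc}v_\tau\le Ce^{-c\tau}\|f\|_\infty$. Hence $|v_\tau|_s\le Ce^{-c\tau}\|f\|_{H^s}$. Since $D$ annihilates constants,
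\begin{equation}\label{eq:decay}
|DQ_\tau f|\le Ce^{-c\tau}\|f\|_{H^s}\,j^{1/2}.
\end{equation}

For bounded $g$ one has $P_\tau Rg-Rg=\int_0^\tau P_r(Rg-g)\dd r$. By Fubini's theorem, a curve $r\mapsto G_r$ that is $C^1$ in the uniform norm therefore satisfies
\[
P_\tau RG_\tau-RG_0=\int_0^\tau P_r(RG_r-G_r+R\dot G_r)\dd r.
\]
Take $G_r=(1-\LL)v_{\tau-r}$. Then $RG_r-G_r=(D+\LL)v_{\tau-r}$ and $R\dot G_r=-(\LL+D\LL)v_{\tau-r}$, so
\[
P_\tau f-Q_\tau f=DQ_\tau f-P_\tau Df+\int_0^\tau P_rDQ_{\tau-r}(1-\LL)f\dd r.
\]
If $\|f\|_{H^{s+2}}\le1$, then \eqref{eq:decay} bounds the modulus of the right-hand side by
\[
C\Big(j^{1/2}+P_\tau j^{1/2}+\int_0^\tau e^{-c(\tau-r)}P_rj^{1/2}\dd r\Big).
\]
The total weight is bounded independently of $\tau$, and Jensen's inequality concludes the proof.
\end{proof}

The next lemma reduces uniform bounds over $\Theta$ to bounds for fixed coefficients.

\begin{lemma}\label{lem:reduction}
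There are continuous pairs $h_i$ with $\|h_i\|_\infty\le C$, numbers $c_i\ge0$ with $\sum_ic_i\le C$, and functions $\phi_i\colon\Theta\to[-1,1]$ that are $1$-Lipschitz for the $H^s$ norm, such that
\[
\mathcal Q(\theta)=\sum_{i\ge1}c_i\phi_i(\theta)\mathcal Q(h_i),\qquad\theta\in\Theta,
\]
for every polynomial $\mathcal Q$ of degree at most two that is continuous for the uniform norm.
\end{lemma}

\begin{proof}
Expand $\theta=\sum_l\theta_lf_l$, where $f_l$ is a function $e_k$ placed in one component of $b$ or of the symmetric matrix $\Sigma$. Then $|\theta_l|\le C\jk^{-s}\|\theta\|_{H^s}$, and these bounds are summable since $s>d$. By polarization,
\begin{align*}
\mathcal Q(\theta)=\mathcal Q(0)&+\frac12\sum_l\theta_l\big(\mathcal Q(f_l)-\mathcal Q(-f_l)\big)\\
&+\frac12\sum_{l,l'}\theta_l\theta_{l'}\big(\mathcal Q(f_l+f_{l'})-\mathcal Q(f_l)-\mathcal Q(f_{l'})+\mathcal Q(0)\big).
\end{align*}
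It remains to enumerate the terms and normalize their coefficients.
\end{proof}

\begin{lemma}\label{lem:shift}
For every $r\ge0$,
\[
\E\sup_{\theta\in\Theta}\Big|\frac1T\int_0^T(P_rj_\theta-j_\theta)(Y_t)\dd t\Big|\le C\sqrt{r/T},
\]
and the same holds for $j^{(m)}_\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduction} it suffices to treat one bounded function $j$. The variables $j(Y_{t+r})-P_rj(Y_t)$ are bounded and centered, and they are uncorrelated at times more than $r$ apart. Their time average thus has second moment at most $Cr/T$. Replacing $j(Y_{t+r})$ by $j(Y_t)$ changes the average by at most $C\min\{1,r/T\}$.
\end{proof}

The last lemma takes the place of a mixing assumption. We use the norm $\|\xi\|_{\psi_2}=\inf\{K>0:\E e^{\xi^2/K^2}\le2\}$.

\begin{lemma}\label{lem:martingale}
Let $|g|\le G$, let $a$ be a bounded progressively measurable process, and define
\[
I(a,g)=\int_0^Ta_t\big(Z^+_t[g]-Rg(Y_t)\big)\dd t.
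\]
For every initial law $\nu$ and every $\lambda\in\R$,
\[
\E_\nu\exp\Big(\lambda I(a,g)-2\lambda^2G^2\int_0^Ta_t^2\dd t\Big)\le e^{|\lambda|G\|a\|_\infty}.
\]
In particular $\|I(a,g)\|_{\psi_2}\le CG\|a\|_\infty\sqrt T$ under $\PP_\nu$.
\end{lemma}

\begin{proof}
Let $(\mathcal F_t)$ be the filtration of $Y$, put $a_t=0$ for $t>T$, and define
\[
\xi_t=\int_0^1e^{-r}g(Y_{t+r})\dd r+e^{-1}Rg(Y_{t+1})-Rg(Y_t).
\]
Then $\xi_t$ is $\mathcal F_{t+1}$-measurable, $\E_\nu[\xi_t|\mathcal F_t]=0$, and $|\xi_t+Rg(Y_t)|\le G$. By telescoping,
\[
\sum_{n\ge0}e^{-n}\xi_{t+n}=\int_0^\infty e^{-r}g(Y_{t+r})\dd r-Rg(Y_t).
\]
The last integral differs from $Z^+_t[g]$ by at most $Ge^{-(T-t)}$. Hence $I(a,g)$ differs by at most $G\|a\|_\infty$ from
\[
\int_0^1\sum_{n\ge0}H_n(r)\xi_{r+n}\dd r,\qquad\text{where}\quad H_n(r)=\sum_{i=0}^ne^{-(n-i)}a_{r+i}.
\]
The variable $H_n(r)$ is $\mathcal F_{r+n}$-measurable, and Young's inequality gives $\sum_nH_n(r)^2\le4\sum_na_{r+n}^2$. By Hoeffding's lemma, $\E_\nu[e^{\lambda H_n\xi_{r+n}}|\mathcal F_{r+n}]\le e^{\lambda^2G^2H_n^2/2}$. Iterating and using Fatou's lemma, we find
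\[
\E_\nu\exp\Big(\lambda\sum_nH_n(r)\xi_{r+n}-2\lambda^2G^2\sum_na_{r+n}^2\Big)\le1.
\]
Jensen's inequality in $r\in[0,1]$ gives the first claim, and Chernoff's bound gives the second.
\end{proof}

\subsection{Proof of the main theorems}

The key point is to compare $\widehat J_T$ with the random quantity $J_T$ rather than with its mean. Neither of them need concentrate, but their difference does. For $0\le\kappa\le1$ let
\[
\Delta_\kappa=\sup_{\theta\in\Theta}\big(|\widehat J_T(\theta)-J_T(\theta)|-\kappa J_T(\theta)\big)_+.
\]

\begin{proposition}\label{prop:concentration}
It holds $\E\Delta_0^2\le C(1+\Ent_T)/T$, and $\E\Delta_\kappa\le C\rate_T/\kappa$ for $0<\kappa\le1$. The same is true for $\widehat J_T^{(m)}$ and $J_T^{(m)}$.
\end{proposition}

\begin{proof}
The argument is identical for the full and the restricted sums.

\emph{Step 1: decomposition.} Since $D_\theta e_k=Rg_k-e_k$, identity \eqref{eq:product} gives $T(\widehat J_T-J_T)=F+B$, where
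\begin{align*}
F(\theta)&=\sum_kw_k\int_0^T\big(Z_t[g_k]-e_k(X_t)\big)\big(Z^+_t[g_k]-Rg_k(Y_t)\big)\dd t,\\
B(\theta)&=\sum_kw_k\int_0^TD_\theta e_k(Y_t)\big(Z_t[g_k]-Rg_k(Y_t)\big)\dd t.
\end{align*}
Each term of $F$ has the form treated in Lemma~\ref{lem:martingale}. Reversal turns $Z^+_t$ into $Z_{T-t}$, so $B(\theta)$ is the value at the path $Y^\leftarrow$ of the functional
\[
B^+(\theta)=\sum_kw_k\,I\big(D_\theta e_k(Y),g_k\big).
\]
The functional $J_T$ is invariant under reversal. For any bounded measurable path functional $\Psi$, the Donsker--Varadhan inequality and the definition of $\Ent_T$ give
\begin{equation}\label{eq:DV}
\E\Psi(Y^\leftarrow)\le\Ent_T+\sup_\nu\log\E_\nu e^{\Psi(Y)}.
\end{equation}

\emph{Step 2: the first bound.} Both $F$ and $B^+$ are quadratic in $\theta$. Lemmas~\ref{lem:reduction} and~\ref{lem:martingale} and \eqref{eq:basic} show that $\sup_\Theta|F|$ and $\sup_\Theta|B^+|$ have $\psi_2$ norms at most $C_0\sqrt T$ under every $\PP_\nu$. Thus $\E\sup|F|^2\le CT$. Taking $\Psi=\sup|B^+|^2/(C_0^2T)$ in \eqref{eq:DV} gives $\E\sup|B|^2\le CT(1+\Ent_T)$.

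\emph{Step 3: the second bound.} Here we use that the variance of $B^+$ is controlled by $TJ_T$ itself. Put $\bar w=\sum_kw_k\jk^4$, $p_k=w_k\jk^4/\bar w$ and $\lambda_k=\lambda\bar w\jk^{-4}$, so that
\[
\lambda B^+(\theta)=\sum_kp_k\lambda_k\,I\big(D_\theta e_k(Y),g_k\big).
\]
By \eqref{eq:basic}, we have $2p_k\lambda_k^2\|g_k\|_\infty^2\le C_1\lambda^2w_k$ and $|\lambda_k|\|g_k\|_\infty\|D_\theta e_k\|_\infty\le C|\lambda|$. Jensen's inequality for the weights $p_k$ and Lemma~\ref{lem:martingale} yield
\[
\E_\nu\exp\big(\lambda B^+(\theta)-C_1\lambda^2TJ_T(\theta)\big)\le e^{C|\lambda|}.
\]
Let $\Psi_\theta=\frac\kappa{C_1}(|B^+(\theta)|-\kappa TJ_T(\theta))_+$. Choosing $\lambda=\pm\kappa/C_1$, we obtain $\E_\nu e^{\Psi_\theta}\le C$.

A bounded subset of $C^s(\T^d)$ has, in the uniform norm, a $\delta$-net with at most $\exp(C\delta^{-d/s})$ points \cite[Theorem 2.7.1]{VaW96}. So $\Theta$ has a $T^{-1/2}$-net with at most $e^{C\sqrt T}$ points. On every path, $\theta\mapsto\Psi_\theta$ is Lipschitz with constant $CT$. Summing over the net therefore gives $\log\E_\nu\exp(\sup_\Theta\Psi_\theta)\le C\sqrt T$, and \eqref{eq:DV} implies
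\[
\E\sup_\Theta\big(|B|-\kappa TJ_T\big)_+\le\frac C\kappa\big(\Ent_T+\sqrt T\big).
\]
We add the bound on $F$ and divide by $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\Delta=\Delta_{1/2}$ we have $\frac12J_T-\Delta\le\widehat J_T\le\frac32J_T+\Delta$ on $\Theta$. The first statement follows from Proposition~\ref{prop:concentration} and Lemma~\ref{lem:forecast}. By Lemmas~\ref{lem:forecast} and~\ref{lem:shift},
\[
\E\sup_\Theta\big(\Err_T(\theta,\tau)-CJ_T(\theta)\big)_+\le C\sqrt{\tau/T},
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Since $|A|=\|\theta(A)\|_{H^s}\ge c\|\theta(A)\|_\infty$, the diameter of $\mathcal A$ is at most $C$, and $|\ell_t|+|\nabla\ell_t|\le C$ on $\mathcal A$. Let $A^*$ minimize $J_T$. We use that every quadratic polynomial $q$ satisfies
\begin{equation}\label{eq:three}
\nabla q(A)\cdot(A-A^*)=3q(A)+q(A^*)-4q\big(\tfrac{A+A^*}2\big).
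\end{equation}

(1) We may assume $T\ge4$. Since $|\partial_t\widehat J_t|\le C/t$, we have $|\widehat J_t-\widehat J_T|\le CT^{-1/2}$ for $t\in[T-\sqrt T,T]$. Integrating \eqref{eq:flow} over this interval, we find a time $t_0$ in it such that $A_0=\widehat A_{t_0}$ satisfies $\nabla\widehat J_{t_0}(A_0)\cdot(A_0-A^*)\le CT^{-1/2}$. Apply \eqref{eq:three}, replace $\widehat J_{t_0}$ by $\widehat J_T$ and then by $J_T$, and use the convexity of $J_T$. This gives
\[
(1-5\kappa)J_T(A_0)\le(1+3\kappa)J_T^*+8\Delta_\kappa+CT^{-1/2}.
\]
The identity in \eqref{eq:flow} gives $\frac{\d}{\d t}\widehat J_t(\widehat A_t)\le C/t$. Hence $\widehat J_T(\widehat A_T)\le\widehat J_T(A_0)+CT^{-1/2}$, and so
\[
(1-\kappa)J_T(\widehat A_T)\le(1+\kappa)J_T(A_0)+2\Delta_\kappa+CT^{-1/2}.
\]
By Proposition~\ref{prop:concentration}, the choice $\kappa=0$ gives the first bound. The choice $\kappa=1/20$ and Lemma~\ref{lem:forecast} give the second.

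(2) Let $\Lambda$ be the set of $\eta$-Lipschitz functions $\phi\colon[0,T]\to[-1,1]$, and let $h$ be one of the pairs in Lemma~\ref{lem:reduction}. Inserting the weight $\phi_t$ in the derivation of \eqref{eq:product} produces an error of at most $C\eta T$, because $\int_t^Te^{-(r-t)}|\phi_r-\phi_t|\dd r\le\eta$. Thus
\[
\int_0^T\phi_t\big(\ell_t(h)-j_h(Y_t)\big)\dd t=F^\phi+B^\phi+O(\eta T),
\]
where $F^\phi$ and $B^\phi$ are $F(h)$ and $B(h)$ with integrands multiplied by $\phi_t$. By Lemma~\ref{lem:martingale}, $\|F^\phi-F^{\phi'}\|_{\psi_2}\le C\sqrt T\|\phi-\phi'\|_\infty$, and likewise for the weighted version of $B^+$ under every $\PP_\nu$.

The set $\Lambda$ is invariant under reversal and has $\delta$-nets with at most $\exp(C\eta T/\delta)$ points. Dudley's entropy bound \cite[Corollary 2.2.5]{VaW96} shows that both suprema over $\Lambda$ have $\psi_2$ norm at most $C\sqrt T\int_0^2\sqrt{\eta T/\delta}\dd\delta\le CT\sqrt\eta$. Using \eqref{eq:DV} as in Step 2 above, and then Lemma~\ref{lem:reduction}, we obtain
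\[
\E\,\Xi\le C\sqrt{\eta(1+\Ent_T)},\qquad\text{where}\quad
\Xi=\sup\Big|\frac1T\int_0^T\big(\ell_t(A_t)-j_{A_t}(Y_t)\big)\dd t\Big|
\]
and the supremum is over all $C\eta$-Lipschitz curves in $\mathcal A$. By \eqref{eq:flow}, these include $\widetilde A_t$, $A^*$ and their midpoint. Moreover $\int_0^T\nabla\ell_t(\widetilde A_t)\cdot(\widetilde A_t-A^*)\dd t\le C/\eta$. Hence \eqref{eq:three} and the convexity of $A\mapsto j_A(y)$ give
\[
\frac1T\int_0^Tj_{\widetilde A_t}(Y_t)\dd t-J_T^*\le\frac C{\eta T}+8\,\Xi,
\]
and we substitute $\eta=T^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\beta=(2m-2)/(2m-1)$. We claim the pointwise inequality
\begin{equation}\label{eq:korovkin}
j_\theta\le C\big(j^{(m)}_\theta+Rj^{(m)}_\theta\big)^\beta.
\end{equation}
Granting it, Jensen's inequality and Lemma~\ref{lem:shift} give $\E\sup_\Theta(J_T^{1/\beta}-CJ^{(m)}_T)_+\le CT^{-1/2}$. Since also $J^{(m)}_T\le J_T$, the theorem follows from Proposition~\ref{prop:concentration} and Lemma~\ref{lem:forecast}.

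To prove \eqref{eq:korovkin}, fix $\theta$ and a function $f$ with $\|f\|_{C^{2m}}\le1$. We touch $f$ from below at every point by an element of $\mathcal T=\operatorname{span}\{e_k:|k|_\infty\le m\}$. In one variable, the Taylor coefficients of orders $0,\dots,2m$ of an element of $\mathcal T$ can be prescribed freely, by a Vandermonde determinant. Taking products, we find $q_\alpha\in\mathcal T$ with $q_\alpha(x)=x^\alpha/\alpha!+O(|x|^{2m})$ for $|\alpha|<2m$. For $a\in\T^d$ define
\[
p_a(x)=\sum_{|\alpha|<2m}\partial^\alpha f(a)\,q_\alpha(x-a)-K\sum_{i=1}^d\big(1-\cos(x_i-a_i)\big)^m.
\]
Then $p_a\in\mathcal T$, and $f-p_a$ vanishes at $a$ together with its derivatives of order less than $2m$. If $K$ is a large constant and $\mathsf d=\operatorname{dist}(x,a)$, Taylor's formula gives
\[
f(x)-p_a(x)\ge\mathsf d^{2m},\qquad|(1-\LL)(p_a-f)(x)|\le C\mathsf d^{2m-2}.
\]

Put $u=(j^{(m)})^{1/2}$. The coefficients of $p_a$ are bounded and Lipschitz in $a$, so $|Dp_a|\le Cu$ and $|Dp_a-Dp_{a'}|\le C_2u\operatorname{dist}(a,a')$. Define the bounded measurable functions
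\[
v_a=R(1-\LL)p_a=p_a+Dp_a,\qquad V=\sup_av_a.
\]
At a point $y$ with $x=\pi(y)$, comparison with $v_x(y)$ shows that
\[
V\ge f-Cu,\qquad V-v_a\ge\big(\mathsf d^{2m}-C_2u\,\mathsf d\big)_+.
\]
Let $\lambda>0$. If $\mathsf d^{2m-1}\le2C_2u$, then $\mathsf d^{2m-2}\le Cu^\beta$. Otherwise $V-v_a\ge\mathsf d^{2m}/2$, and $C\mathsf d^{2m-2}-\lambda\mathsf d^{2m}/2\le C\lambda^{1-m}$. In both cases
\[
(1-\LL)p_a+\lambda v_a\le h+\lambda V,\qquad\text{where}\quad h=(1-\LL)f+Cu^\beta+C\lambda^{1-m}.
\]
Let $R'=\int_0^\infty e^{-(1+\lambda)t}P_t\dd t$. The resolvent identity $Rg=R'(g+\lambda Rg)$ gives $v_a\le R'(h+\lambda V)$ for all $a$, and hence $V-Rh\le\lambda R'(V-Rh)$. The positive kernel $\lambda R'$ has mass less than one, so $V\le Rh$.

Letting $\lambda\to\infty$ and using $V\ge f-Cu$, we get $-Df\le C(u+Ru^\beta)$. The same holds for $-f$. Since $H^s\subset C^{2m}$, we conclude that $j^{1/2}\le C(u+Ru^\beta)$. As $u$ is bounded, Jensen's inequality gives \eqref{eq:korovkin}.
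\end{proof}

\begin{remark}
The loss detects homogenization in equilibrium whatever its mechanism. Consider stationary reversible systems such that, for each $t$, the law of $(X_0,X_t)$ converges weakly to its counterpart for the stationary model $\theta\in\Theta$. Since $R$ is self-adjoint,
\[
\E J_T(\theta)=\sum_kw_k\big(\langle e_k,e_k\rangle-\langle e_k,Rg_k\rangle-\langle g_k,Re_k\rangle+\langle g_k,R^2g_k\rangle\big),
\]
with inner products taken in the stationary law. This expression depends only on the two-time laws. It vanishes for the limit, where $Rg_k=e_k$. By dominated convergence, $\E J_T(\theta)\to0$.
\end{remark}

\section{Applications to Langevin dynamics}\label{sec:applications}

\subsection{Nonseparable multiscale potentials}

Let $\mathcal V\in C^\infty(\T^d\times\T^d)$ with $\nabla_y\mathcal V\not\equiv0$, let $\sigma>0$ and $1/\epl\in\mathbb N$, and let $Y=X$ solve
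\[
\d X_t=-\nabla\mathcal V^\epl(X_t)\dd t+\sqrt{2\sigma}\dd W_t,\qquad\mathcal V^\epl(x)=\mathcal V(x,x/\epl).
\]
This is the model of \cite{HiZ24}, posed on the torus. Assume that the density of $\mu_0$ is bounded uniformly in $\epl$. Let $\theta_\hm$ be the homogenized coefficients \cite{DDP23,HiZ24}, which are smooth and uniformly elliptic, and take $M$ so large that $\theta_\hm\in\Theta$. With $\mu^\epl$ the Gibbs measure, set
\[
\bar J(\theta)=\int j_\theta\dd\mu^\epl,\qquad a_N=\min_{A\in\mathcal A}\|\theta(A)-\theta_\hm\|_{-2}.
\]
In this subsection the constants may also depend on $\mathcal V$, $\sigma$ and the bound on the initial density.

\begin{theorem}\label{thm:multi}
For $\epl$ sufficiently small it holds $\E\sup_\Theta|\widehat J_T-\bar J|^2\le C/T$, and
\begin{equation}\label{eq:equiv}
c\big(\epl^2+\|\theta-\theta_\hm\|_{-2}^2\big)\le\bar J(\theta)\le C\big(\epl^2+\|\theta-\theta_\hm\|_{-2}^2\big)\qquad\text{for all }\theta\in\Theta.
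\end{equation}
Moreover,
\[
\E\|\theta(\widehat A_T)-\theta_\hm\|_{-2}^2\le\min\Big\{C\big(\epl^2+a_N^2+T^{-1/2}\big),\ C_N\big(\epl^2+a_N^2+T^{-1}\big)\Big\},
\]
where only $C_N$ depends on the basis, and neither constant depends on $\epl$ or $T$.
\end{theorem}

\begin{proof}
\emph{Fluctuations.} The density of $\mu^\epl$ lies between two positive constants. Hence $\Ent_T\le C$ by Remark~\ref{rem:reversible}, and $\mu^\epl$ satisfies a Poincar\'e inequality uniformly in $\epl$. The time average of a function bounded by one thus has mean square error at most $C/T$. Lemma~\ref{lem:reduction} gives $\E\sup_\Theta|J_T-\bar J|^2\le C/T$, and Proposition~\ref{prop:concentration} gives the first claim.

\emph{Proof of \eqref{eq:equiv}.} On functions of $(x,y)$ evaluated at $y=x/\epl$, the generator is $\GG=\epl^{-2}\GG_0+\epl^{-1}\GG_1+\GG_2$, where
\[
\GG_0=\sigma\Delta_y-\nabla_y\mathcal V\cdot\nabla_y,\quad
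\GG_1=2\sigma\nabla_x\cdot\nabla_y-\nabla_y\mathcal V\cdot\nabla_x-\nabla_x\mathcal V\cdot\nabla_y,\quad
\GG_2=\sigma\Delta_x-\nabla_x\mathcal V\cdot\nabla_x.
\]
For smooth $f=f(x)$, let $f_1$ and $f_2$ be the centered solutions of the cell problems
\[
\GG_0f_1=-\GG_1f,\qquad\GG_0f_2=\LL_{\theta_\hm}f-\GG_1f_1-\GG_2f.
\]
The solvability condition of the second problem is the definition of $\theta_\hm$. Both solutions are linear in $\nabla f$ and $\nabla^2f$ with smooth coefficients. So $f^\epl=f+\epl f_1+\epl^2f_2$ satisfies
\[
\|f^\epl-f\|_\infty+\|\GG f^\epl-\LL_{\theta_\hm}f\|_\infty\le C\epl\|f\|_{C^4}.
\]
Let $R_\hm=(1-\LL_{\theta_\hm})^{-1}$ and take $f=R_\hm g$. The identity $R(1-\GG)f^\epl=f^\epl$ and Schauder estimates give $\|Rg-R_\hm g\|_\infty\le C\epl\|g\|_{C^3}$. With $h=\theta_\hm-\theta$ we deduce
\[
\|D_\theta e_k-R_\hm\LL_he_k\|_\infty\le C\epl\jk^5.
\]
Now $R_\hm$ is an isomorphism from $H^{-2}$ onto $L^2$, and $\sum_kw_k\jk^{10}<\infty$. For $h=(b,\Sigma)$ we have $\LL_he^{ik\cdot x}=-(ik\cdot b+k\cdot\Sigma k)e^{ik\cdot x}$, and multiplication by $e^{\pm ik\cdot x}$ has norm at most $C\jk^2$ on $H^{-2}$. Hence $\sum_kw_k\|\LL_he_k\|^2_{-2}$ is equivalent to $\|h\|^2_{-2}$; for the lower bound it suffices to use the coordinate vectors $k$ and their pairwise sums. Therefore
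\[
c\|h\|_{-2}-C\epl\le\bar J(\theta)^{1/2}\le C\big(\|h\|_{-2}+\epl\big).
\]

It remains to show that $\bar J(\theta)\ge c\epl^2$. Choose a coordinate vector $k$ with $k\cdot\nabla_y\mathcal V\not\equiv0$, and put $\chi(x)=\nabla_y\mathcal V(x,x/\epl)\cdot\nabla e_k(x)$. For small $\epl$ we have $\|\chi\|_{L^2(\mu^\epl)}\ge c$, while $\|(1-\GG)\chi\|_\infty\le C\epl^{-2}$. Furthermore
\[
(1-\GG)D_\theta e_k=(\GG-\LL_\theta)e_k=-\chi/\epl+O(1).
\]
Testing against $\chi$ and using the symmetry of $\GG$ gives $\|D_\theta e_k\|_{L^2(\mu^\epl)}\ge c\epl$.

\emph{The estimator.} Theorem~\ref{thm:online}(1) and the bound on $J_T-\bar J$ give $\E\bar J(\widehat A_T)\le\min_{\mathcal A}\bar J+CT^{-1/2}$. With \eqref{eq:equiv}, this is the first bound in the minimum. For the second, let $A'$ attain $a_N$ and let $n_t=\sup_{\mathcal A}|\widehat J_t-\bar J|$, so that $\E n_t^2\le C/(1+t)$. By equivalence of norms in finite dimension, the quadratic polynomial $\widehat J_t-\bar J$ has Lipschitz constant at most $C_Nn_t$ on $\mathcal A$. From \eqref{eq:flow}, the convexity of $\bar J$ and \eqref{eq:equiv}, we get
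\begin{align*}
\frac12\frac{\d}{\d t}|\widehat A_t-A'|^2&\le\bar J(A')-\bar J(\widehat A_t)+C_Nn_t|\widehat A_t-A'|\\
&\le-c_N|\widehat A_t-A'|^2+C_N\big(\epl^2+a_N^2+n_t^2\big).
\end{align*}
Gr\"onwall's lemma and expectation conclude the proof.
\end{proof}

\subsection{Underdamped dynamics}

Molecular simulations often use the equations
\[
\d q_t=p_t\dd t,\qquad\d p_t=-\nabla U(q_t)\dd t-\Gamma p_t\dd t+\sqrt{2\Gamma\sigma}\dd W_t
\]
on $\T^n\times\R^n$, with a smooth potential $U$ and friction $\Gamma>0$. Since our reversal does not flip momenta, $\Ent_T$ is infinite for this system. The certificate nevertheless survives when the filter is wide compared with the relaxation time $1/\Gamma$ of the momenta.

\begin{proposition}\label{prop:kinetic}
Let $Y=(q,p)$ start from its Gibbs measure $\mu$, and let $X$ be a Borel function of $q$. Then Theorems~\ref{thm:main} and~\ref{thm:finite}, and the second bound in Theorem~\ref{thm:online}(1), hold with $\rate_T$ replaced by $T^{-1/2}+1/\Gamma$. The constants do not depend on $n$, $U$, $\sigma$ or $\Gamma$.
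\end{proposition}

\begin{proof}
The proofs of those results involve $\Ent_T$ only through $\E\Delta_\kappa$ with $\kappa>0$. Let $\iota(q,p)=(q,-p)$, and split the backward term of Proposition~\ref{prop:concentration} as $B=B_1+B_2$, where
\[
B_1=\sum_kw_k\int_0^TD_\theta e_k(Y_t)\big(Z_t[g_k]-Rg_k(\iota Y_t)\big)\dd t.
\]
The path $\iota Y^\leftarrow$ has law $\PP_\mu$, and $B_1$ is the value at this path of $\sum_kw_kI(D_\theta e_k(\iota Y),g_k)$. Step 3 of that proof, with no entropy term, gives $\E\sup_\Theta(|B_1|-\frac\kappa2TJ_T)_+\le C\sqrt T/\kappa$. By Young's inequality,
\[
|B_2|\le\frac\kappa2TJ_T+\frac1{2\kappa}\int_0^T\sum_kw_k\,(Rg_k-Rg_k\circ\iota)^2(Y_t)\dd t.
\]
Let $\GG$ be the generator in $L^2(\mu)$. The smooth functions with polynomially bounded derivatives form a core, being dense and invariant under $P_t$. On this core, the Gaussian Poincar\'e inequality gives
\[
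\langle v,-\GG v\rangle=\Gamma\sigma\|\nabla_pv\|^2\ge\frac\Gamma4\|v-v\circ\iota\|^2,
\]
and the inequality between the outer terms extends to the domain. For $v=Rg$ the left-hand side equals $\langle v,g-v\rangle\le\|g\|^2/4$. Thus $\|Rg-Rg\circ\iota\|^2\le\|g\|^2/\Gamma$. By Lemma~\ref{lem:reduction} and \eqref{eq:basic}, the supremum over $\Theta$ of the last time integral has mean at most $CT/\Gamma$. The bound on $F$ is unchanged, so $\E\Delta_\kappa\le C(T^{-1/2}+1/\Gamma)/\kappa$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that one equilibrium trajectory determines, up to constant factors and a remainder of order $T^{-1/2}$, the squared error of an effective SDE against the exact microscopic forecast at the visited states. The statistic that measures this error is also a loss for online learning. Away from equilibrium the remainder increases by the entropy production per unit time, and no method can avoid either term.

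Several questions remain open. Our observables take values in a torus and are recorded continuously, our constants are not explicit, and we have not tested the method numerically. The errors are measured against smooth functions and do not control rare events. We also do not know whether the exponent in Theorem~\ref{thm:finite}, or the rate $T^{-1/3}$ for the SGDCT without averaging, is sharp.

\begin{thebibliography}{99}

\bibitem{AGP23} A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart, and A. Zanoni. Drift estimation of multiscale diffusions based on filtered data. \emph{Found. Comput. Math.}, 23, 2023.

\bibitem{Aro68} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.

\bibitem{Bai95} L. Baird. Residual algorithms: reinforcement learning with function approximation. In \emph{Proc. 12th International Conference on Machine Learning}, 1995.

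\bibitem{BoK25} J. I. Borodavka and S. Krumscheid. Limit theorems for one-dimensional homogenized diffusion processes. arXiv:2503.06691, 2025.

\bibitem{Bre73} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{BuR58} C. J. Burke and M. Rosenblatt. A Markovian function of a Markov chain. \emph{Ann. Math. Statist.}, 29, 1958.

\bibitem{CLR23} M. J. Colbrook, Q. Li, R. V. Raut, and A. Townsend. Beyond expectations: residual dynamic mode decomposition and variance for stochastic dynamical systems. arXiv:2308.10697, 2023.

\bibitem{DeS20} A. Dechant and S.-i. Sasa. Fluctuation--response inequality out of equilibrium. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.

\bibitem{DDP23} A. B. Duncan, M. H. Duong, and G. A. Pavliotis. Brownian motion in an $N$-scale periodic potential. \emph{J. Stat. Phys.}, 190, 2023.

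\bibitem{GaZ23} G. Garegnani and A. Zanoni. Robust estimation of effective diffusions from multiscale data. \emph{Commun. Math. Sci.}, 21, 2023.

\bibitem{HiZ24} M. Hirsch and A. Zanoni. Stochastic gradient descent in continuous time for drift identification in multiscale diffusions. arXiv:2409.12935, 2024.

\bibitem{JoT17} P. Jorgensen and F. Tian. Reflection positivity and spectral theory. arXiv:1705.05262, 2017.

\bibitem{Kor60} P. P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.

\bibitem{Kur75} T. G. Kurtz. Semigroups of conditioned shifts and approximation of Markov processes. \emph{Ann. Probab.}, 3, 1975.

\bibitem{LeL10} F. Legoll and T. Leli\`evre. Effective dynamics using conditional expectations. \emph{Nonlinearity}, 23, 2010.

\bibitem{LiS01} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

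\bibitem{LyZ88} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.

\bibitem{MaN03} C. Maes and K. Neto\v{c}n\'y. Time-reversal and entropy. \emph{J. Stat. Phys.}, 110, 2003.

\bibitem{Oll18} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

\bibitem{PaS07} G. A. Pavliotis and A. M. Stuart. Parameter estimation for multiscale diffusions. \emph{J. Stat. Phys.}, 127, 2007.

\bibitem{PWS11} J.-H. Prinz et al. Markov models of molecular kinetics: generation and validation. \emph{J. Chem. Phys.}, 134, 2011.

\bibitem{SiS17} J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time. \emph{SIAM J. Financial Math.}, 8, 2017.

\bibitem{SuB18} R. S. Sutton and A. G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

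\bibitem{VaW96} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
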